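# ON THE SIZE OF BENDERS CERTIFICATES FOR LINEAR PROGRAMS WITH LINEAR COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many satisfiability cuts are needed by the parameter-free Benders method of Hu, Mitchell, Pang, Bennett, and Kunapuli for a linear program with $m$ linear complementarity constraints (LPCC). The main result concerns problems without design variables whose complementarity matrix is a K-matrix. For nondegenerate data, $2m^{5/2}2^{m/2}$ suitably chosen cuts always suffice. An explicit example with a single feasible point requires more than $2^{m/2}$ cuts, however they are selected or sparsified, and so do all sufficiently small perturbations of it. The worst case for this class is therefore the square root of complete enumeration, up to a polynomial factor. Further examples show that each assumption is needed. A degenerate problem requires all $2^m$ cuts. On open sets of problems with positive definite matrices, $3^{m/3}$ cuts are required without design variables, and $\Omega(2^m/\sqrt m)$ are required with one.

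## 1. Introduction.

A linear program with $m$ linear complementarity constraints (LPCC) is a disjunction of $2^m$ linear programs (LPs), called its pieces. Hu, Mitchell, Pang, Bennett, and Kunapuli [13] resolve it globally by a logic-based Benders scheme [4, 12] that requires no bounds on the variables. Dual points and rays yield satisfiability cuts, a sparsification procedure shortens them, and a certificate of optimality or infeasibility is obtained once the cuts exclude every piece. Termination is proved in [13] by counting the binary vectors, which leaves open how much better than enumeration the best choice of cuts can be. The present paper examines this question when the complementarity problem has a unique solution for each value of the design variables, as it does in the two larger families of solvable test problems in [13].

Subsequent work has extended the scheme and refined its cut generation [1, 14], and has developed cutting planes and branch-and-cut methods for the LPCC [8, 23]. Lower bounds have come mainly from integer programming, beginning with Jeroslow [15] and continuing with bounds for branch-and-cut and for general disjunctions [6, 7, 11]. When a 0-1 program is written as an LPCC, its complementarity system $0\le y\perp \mathbf 1-y\ge0$ has $2^m$ solutions. Sugishita and Carvalho [22] prove that bilevel linear programming is NP-hard with a single upper-level variable, which drives the lower level through exponentially many states. K-matrices lie at the opposite extreme. Their complementarity problems are solved by linearly many pivots [3, 9] or by one LP [18]. We know of no earlier estimate of the size of Benders certificates for this class beyond the trivial bound $2^m$.

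We determine the exponent for nondegenerate K-matrix problems without design variables. In the worst case, the smallest certificate has between $2^{\lfloor m/2\rfloor+1}$ and $2m^{5/2}2^{m/2}$ cuts, and the sparsest valid cut has exactly $\lfloor m/2\rfloor+1$ terms (Theorems 3.2 and 4.4). On the extremal example, the algorithm of [13] has a run that generates $2^m$ cuts. Better cut selection can thus reduce the certificate to about its square root, and no further.

The lower bound uses the squared polynomials with which Gale [10] proved the neighborliness of cyclic polytopes. These polytopes were used for long Lemke paths by Morris [19], and related P-matrices appear in Klaus and Miyata [16]. The upper bound comes from generating cuts in opposite pairs. We show that about $2^m$ pairs of cuts suffice to exclude, two at a time, all pairs of incomparable pieces. A duality argument then extracts the square root. The pairing has a combinatorial relative in Schurr's correspondence between unique sink orientations and cube tilings, which is proved in [2].

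Section 2 defines the certificate size and relates it to the algorithm. Section 3 gives the lower bounds for K-matrices, and Section 4 proves the matching upper bound. Section 5 shows that the square root is lost if the matrix is merely positive definite or if design variables are present, and ends with some concluding remarks.

## 2. Preliminary Discussion.

Consider the problem of finding $(x,y)\in\Re^n\times\Re^m$ in order to

$$
\begin{array}{ll}
\text{minimize} & c^Tx+d^Ty\\
\text{subject to} & Ax+By\ge f\\
\text{and} & 0\le y\ \perp\ w\equiv q+Nx+My\ge0 .
\end{array}\tag{2.1}
$$

The components of $x$ are the *design variables*, and $n=0$ is allowed. The optimal value is denoted $\mathrm{LPCC}_{\min}$ and equals $\infty$ if (2.1) is infeasible. We consider only problems with $\mathrm{LPCC}_{\min}>-\infty$. The *relaxation* of (2.1) omits the condition $y^Tw=0$. For $\alpha\subseteq[m]\equiv\{1,\dots,m\}$, the *piece* $\alpha$ is the relaxation with $w_i=0$ for $i\in\alpha$ and $y_i=0$ for $i\notin\alpha$. In the notation of [13], it corresponds to the binary vector $z$ whose zero components are those in $\alpha$. We write $\mathbf 1$ for the vector of ones and $e^j$ for the $j$th unit vector.

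**2.1. Cuts and certificates.** A pair $(\mathcal I,\mathcal J)$ of disjoint subsets of $[m]$ defines the *cut*

$$
\sum_{i\in\mathcal I}z_i+\sum_{j\in\mathcal J}(1-z_j)\ \ge\ 1 ,
$$

which has $|\mathcal I|+|\mathcal J|$ *terms*. It *excludes* the pieces $\alpha$ with $\mathcal I\subseteq\alpha$ and $\mathcal J\cap\alpha=\emptyset$. Its *face* is the set of points of the relaxation with $w_{\mathcal I}=0$ and $y_{\mathcal J}=0$. The cut is *valid* if no point of its face has objective value below $\mathrm{LPCC}_{\min}$. In particular, a cut with an empty face is valid.

A *certificate* is a family of valid cuts that together exclude all pieces. We denote by $\kappa$ the least number of cuts in a certificate. Every cut with $m$ terms is valid, so $\kappa\le2^m$. A cut with $\ell$ terms excludes $2^{m-\ell}$ pieces. Hence

$$
\text{every valid cut has at least $\ell$ terms}\quad\Longrightarrow\quad\kappa\ge2^\ell.\tag{2.2}
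$$

The cuts in [13] come from the polyhedron

$$
\Xi\equiv\{(\lambda,u^\pm,v)\ge0:\ A^T\lambda-N^T(u^+-u^-)=c,\ \ B^T\lambda-M^T(u^+-u^-)-v\le d\}
$$

and the dual objective $f^T\lambda+q^T(u^+-u^-)$. They have $\mathcal I=\operatorname{supp}(u^+)$ and $\mathcal J=\operatorname{supp}(v)$. If these supports overlap, the inequality excludes nothing and can be ignored. A *ray cut* comes from an extreme ray with positive dual objective. A *point cut* comes from an extreme point whose dual objective is the optimal value of some feasible piece.

**Proposition 2.1.** The following two statements hold.

(a) Ray cuts, point cuts, and the cuts accepted by the sparsification procedure of [13] are valid.

(b) If $(\mathcal I,\mathcal J)$ has an empty face, there is a ray cut $(\mathcal I',\mathcal J')$ with $\mathcal I'\subseteq\mathcal I$ and $\mathcal J'\subseteq\mathcal J$.

*Proof.* The dual of the LP over the face of $(\mathcal I,\mathcal J)$ maximizes the dual objective over the elements of $\Xi$ with $\operatorname{supp}(u^+)\subseteq\mathcal I$ and $\operatorname{supp}(v)\subseteq\mathcal J$. Weak duality gives (a) for ray and point cuts. A sparsified cut is accepted only when the LP over its face has value at least an upper bound on $\mathrm{LPCC}_{\min}$.

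For (b), Farkas' lemma gives a solution of the homogeneous system of $\Xi$ with positive dual objective and with the stated supports. It is a sum of extreme rays. These are nonnegative, so their supports are no larger, and one of them has positive dual objective. □

Thus a certificate of optimality or infeasibility in [13, Theorem 3.5] has at least $\kappa$ cuts, and so does the final working pool of the algorithm. The same is true of the leaves of any LP-based branch-and-bound tree that branches on complementarities. The number $\kappa$ refers to a given formulation; the effect of the pre-processor of [13] is considered in Subsection 3.2.

**2.2. Matrix classes and witnesses.** A *P-matrix* has positive principal minors, and a *K-matrix* is a P-matrix with nonpositive off-diagonal entries. Positive definite matrices are not assumed to be symmetric. We use the following standard facts [5].

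(F1) Positive definite matrices are P-matrices. A matrix whose positive diagonal is strictly dominant in both rows and columns is positive definite.

(F2) If $M$ is a P-matrix, then $0\le y\perp q+My\ge0$ has a unique solution. This solution is continuous in $(q,M)$, and Lipschitz continuous in $q$ for fixed $M$.

(F3) If $M$ is a K-matrix, then $M^{-1}\ge0$, and its transpose, principal submatrices, and Schur complements are K-matrices. The solution in (F2) is then the componentwise least element of $\{y\ge0:q+My\ge0\}$.

The pair $(q,M)$ is *nondegenerate* if $q$ is not a linear combination of fewer than $m$ columns of $[\,I\ \ {-M}\,]$. Equivalently, every real solution $(y,w)$ of $w=q+My$ has at least $m$ nonzero components. For each $M$, this holds for all $q$ outside finitely many hyperplanes.

Our examples will be *boxed*, meaning that $M$ is a P-matrix and that the constraints $Ax+By\ge f$ only confine $x$ to a compact box. When $n=0$, these constraints are absent. By (F2), a boxed LPCC has a finite optimum.

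A *witness* for a boxed LPCC is a point of the relaxation with $x$ interior to the box, with $y+w>0$, and with objective value below $\mathrm{LPCC}_{\min}$. It *refutes* every cut whose face contains it. Let $\kappa_0$ be the least number of unrefuted cuts that exclude all pieces. Valid cuts are unrefuted, so $\kappa\ge\kappa_0$.

**Proposition 2.2.** Given a witness for a boxed LPCC, every sufficiently small perturbation of $(c,d,q,N,M)$ has a witness with the same zero components of $(y,w)$, which tends to the given one as the perturbation tends to zero. Consequently, a lower bound on $\kappa_0$ is a lower bound on $\kappa$ throughout a neighborhood of the data.

*Proof.* Let $\mathcal I=\{i:w_i=0\}$, so that $y_{\mathcal I}>0$. Keep $x$ and the other components of $y$ fixed, and solve the perturbed equations $w_{\mathcal I}=0$ for $y_{\mathcal I}$. Since $M_{\mathcal I\mathcal I}$ is nonsingular, the resulting point is continuous in the data. So is $\mathrm{LPCC}_{\min}$, by (F2) and the compactness of the box. All strict inequalities therefore persist. The last assertion follows because there are only finitely many patterns of zeros. □

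## 3. Lower Bounds for K-Matrices.

The examples in this section have the form

$$
\text{minimize }\ -\mathbf 1^Ty\quad\text{subject to}\quad 0\le y\ \perp\ \mathbf 1+My\ge0,\tag{3.1}
$$

where $m\ge2$ and $M$ is a K-matrix. The only feasible point is $y=0$, the only feasible piece is $\alpha=\emptyset$, and $\mathrm{LPCC}_{\min}=0$. For degenerate data, the worst case is easy to find.

**Proposition 3.1.** If $M=I-\varepsilon\mathbf 1\mathbf 1^T$ with $0<\varepsilon<1/m$, then $M$ is a symmetric positive definite K-matrix and (3.1) has $\kappa=2^m$.

*Proof.* The eigenvalues of $M$ are $1$ and $1-m\varepsilon$. For each $j$, the point $y=w=e^j/\varepsilon$ belongs to the relaxation and has negative objective value. It lies in the face of every cut that omits $j$. Hence valid cuts have $m$ terms, and (2.2) applies. □

By Theorem 4.4 below, almost every perturbation of $q$ reduces this certificate to about its square root. The next example is stable under perturbation.

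**3.1. A nondegenerate example.** Let $0<\delta\le1/(4m)$, and define

$$
\sigma_j\equiv(-1)^{m-j},\qquad b_j\equiv j+\sigma_j\delta,\qquad M_{ij}\equiv\frac{\delta\,\sigma_j}{b_i-j}-2\delta .\tag{3.2}
$$

**Theorem 3.2.** For the LPCC (3.1) with the matrix (3.2), the following three statements hold.

(a) $M$ is a positive definite K-matrix whose entries differ from those of $I$ by less than $4\delta$, and $(\mathbf 1,M)$ is nondegenerate.

(b) Every valid cut has at least $\lfloor m/2\rfloor+1$ terms. Hence $\kappa\ge2^{\lfloor m/2\rfloor+1}$.

(c) Statement (b) remains true under all sufficiently small perturbations of $(d,q,M)$.

*Proof.* The diagonal entries of $M$ equal $1-2\delta$. For $i\ne j$ we have $|b_i-j|\ge1-\delta>1/2$, so $-4\delta<M_{ij}<0$. Since $4\delta(m-1)<1-2\delta$, fact (F1) shows that $M$ is a positive definite K-matrix.

Let $g(\tau)=\prod_{j=1}^m(\tau-j)$. The sign of $g'(j)$ is $\sigma_j$, and $g(b_j)>0$. To each $y\in\Re^m$ associate the polynomial

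$$
p_y(\tau)\equiv g(\tau)\Big[\,1-2\delta\,\mathbf 1^Ty+\sum_{j=1}^m\frac{\delta\sigma_jy_j}{\tau-j}\Big],
$$

whose degree is at most $m$. With $w=\mathbf 1+My$, we have

$$
p_y(j)=\delta\,|g'(j)|\,y_j\quad\text{and}\quad p_y(b_j)=g(b_j)\,w_j .\tag{3.3}
$$

The polynomial $p_y$ is never zero: this follows from (3.3) if $y\ne0$, and $p_0=g$. The $2m$ points $j$ and $b_j$ are distinct, so at most $m$ components of $(y,w)$ vanish. This completes (a).

Now let $(\mathcal I,\mathcal J)$ have at most $m/2$ terms, and put

$$
p(\tau)=\prod_{i\in\mathcal I}(\tau-b_i)^2\prod_{j\in\mathcal J}(\tau-j)^2 .
$$

Since $p$ is monic of degree at most $m$, partial fractions give

$$
\frac{p(\tau)}{g(\tau)}=\gamma+\sum_{j=1}^m\frac{\sigma_jr_j}{\tau-j},\qquad r_j\equiv\frac{p(j)}{|g'(j)|}\ge0,\tag{3.4}
$$

where $\gamma=1$ if the degree is $m$ and $\gamma=0$ otherwise. The vector $r$ vanishes exactly on $\mathcal J$, so $r\neq0$ and $\Delta\equiv\gamma+2\,\mathbf 1^Tr>0$.

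Take $y=r/(\delta\Delta)$. Then $1-2\delta\,\mathbf 1^Ty=\gamma/\Delta$, and therefore $p_y=p/\Delta$. By (3.3), the vectors $y$ and $w$ are nonnegative and vanish exactly on $\mathcal J$ and $\mathcal I$, respectively. Moreover, $-\mathbf 1^Ty<0$. This point is a witness that refutes $(\mathcal I,\mathcal J)$. Statements (b) and (c) follow from (2.2) and Proposition 2.2. □

Removing the rank-one term from (3.2) gives a single matrix that is hard however the design variables enter the problem.

**Corollary 3.3.** Let $M_{ij}=\delta\sigma_j/(b_i-j)$. This matrix is positive definite. Every LPCC (2.1) with this matrix, with $B=0$ and $d<0$, and with a finite optimum has $\kappa\ge2^{\lceil m/2\rceil}$.

*Proof.* Positive definiteness follows from (F1). Let $(\mathcal I,\mathcal J)$ have fewer than $m/2$ terms. Then $\gamma=0$ in (3.4), so $(Mr)_i=p(b_i)/g(b_i)$. Thus $r$ and $Mr$ are nonnegative and vanish exactly on $\mathcal J$ and $\mathcal I$.

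Choose $x$ with $Ax\ge f$. Since $M_{\mathcal I\mathcal I}$ is nonsingular, some real vector $y^0$ satisfies $y^0_{\mathcal J}=0$ and $(q+Nx+My^0)_{\mathcal I}=0$. For all large $t$, the point $(x,y^0+tr)$ lies in the face, and its objective value tends to $-\infty$. So the cut is not valid, and (2.2) applies. □

**3.2. Simple cuts and sparsification.** The pre-processor of [13] adds linear inequalities, called simple cuts, to the relaxation. Each one is satisfied by all points of the current relaxation that satisfy one particular complementarity condition. The experiments in [13] use $\lfloor m/3\rfloor$ of them. The relaxation of (3.1) is unbounded, so the pre-processor produces none there, but the lower bound does not depend on this.

**Corollary 3.4.** Add to the LPCC of Theorem 3.2 the bound $\mathbf 1^Ty\le1/(2\delta)$ and then any sequence of $s\le m/2$ simple cuts. The resulting formulation has $\kappa\ge2^{\lfloor m/2\rfloor-s+1}$. For $s=\lfloor m/3\rfloor$, this exceeds $2^{m/6}$.

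*Proof.* Let $S$ be the set of indices whose complementarity conditions were used. By induction, the simple cuts hold at every point of the bounded relaxation with $y_iw_i=0$ for all $i\in S$. Given $(\mathcal I,\mathcal J)$ with at most $\lfloor m/2\rfloor-s$ terms, take the witness constructed above for $(\mathcal I,\mathcal J\cup(S\setminus\mathcal I))$. It satisfies $\mathbf 1^Ty=\mathbf 1^Tr/(\delta\Delta)\le1/(2\delta)$ and is complementary on $S$. Hence $(\mathcal I,\mathcal J)$ remains invalid. □

The sparsification procedure of [13] divides a cut into two roughly equal parts and tests each. Theorem 3.2(b) shows that an exact half never passes this test.

**Proposition 3.5.** Let $m$ be even. On the LPCC of Theorem 3.2, the algorithm of [13] has a run that generates $2^m$ cuts.

*Proof.* Let $\alpha\ne\emptyset$ and $i\in\alpha$. Define $u^+$, supported in $\alpha$, by $(M^Tu^+)_\alpha=(e^i)_\alpha$. By (F3), $u^+\ge0$. Since the off-diagonal entries of $M$ are negative, $(M^Tu^+)_j<0$ whenever $u^+_j=0$. It follows that $u^+_\alpha>0$, and that $v_j\equiv-(M^Tu^+)_j>0$ for $j\notin\alpha$. Put $v_\alpha=0$ and $u^-=0$.

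This is a ray of $\Xi$ with positive dual objective. It is extreme because its active constraints determine it up to scale. Its cut has $m$ terms and excludes $\alpha$. The point cut of the piece $\emptyset$ also has $m$ terms, since every optimal dual solution for that piece has $u^\pm=0$ and $v\ge\mathbf 1$.

Let the algorithm select these rays and divide each cut into parts of equal length. No part is valid. Thus every cut in the working pool excludes just one piece. □

## 4. The Matching Upper Bound.

We now show that the exponent in Theorem 3.2 is the largest possible for its class. Until Theorem 4.4, we assume that $n=0$, that there are no side constraints, that $M$ is a K-matrix, that $q>0$, and that $(q,M)$ is nondegenerate. The only feasible piece is then $\emptyset$.

**4.1. Opposite pairs of cuts.** For $\pi\in\Re^m$, write $\rho=M^T\pi$ and define

$$
\mathcal I(\pi)\equiv\{j:\pi_j>0\},\qquad\mathcal J(\pi)\equiv\{j:\rho_j<0\},
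$$

$$
\mathcal E(\pi)\equiv\{\alpha\subseteq[m]:\ \pi_j\le0\text{ for }j\notin\alpha,\ \text{ and }\ \rho_j\ge0\text{ for }j\in\alpha\}.
$$

If $\mathcal E(\pi)$ is nonempty, then $\mathcal I(\pi)$ and $\mathcal J(\pi)$ are disjoint. In that case they form a cut, and $\mathcal E(\pi)$ is the set of pieces it excludes.

**Proposition 4.1.** If $\pi\ne0$, $q^T\pi=0$, and $\mathcal E(\pi)\ne\emptyset$, then the cut $(\mathcal I(\pi),\mathcal J(\pi))$ has an empty face.

*Proof.* At a point of the face,

$$
0=\pi^Tq=\sum_j\pi_jw_j+\sum_j(-\rho_j)y_j ,
$$

and every summand is nonpositive. Hence every summand is zero. So $q=w-My$ is a combination of columns of $[\,I\ \ {-M}\,]$ that are orthogonal to $\pi$. These columns span a space of dimension at most $m-1$, which contradicts nondegeneracy. □

The conditions $\pi\neq0$ and $q^T\pi=0$ are unchanged when $\pi$ is replaced by $-\pi$, so one vector can supply two cuts. Call two pieces *incomparable* if neither index set contains the other. The key step is that few vectors serve all incomparable pairs.

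**Proposition 4.2.** There is a set $\Pi$ of at most $\binom m2 2^{m-2}$ nonzero vectors orthogonal to $q$ with the following two properties.

(a) For any two incomparable pieces, there is $\pi\in\Pi$ such that one piece lies in $\mathcal E(\pi)$ and the other in $\mathcal E(-\pi)$.

(b) For each $\pi\in\Pi$, the four sets $\mathcal I(\pm\pi)$ and $\mathcal J(\pm\pi)$ have total size at most $m+2$.

*Proof.* Multiplying $M$ by a positive scalar does not change the signs of $\rho$. We may therefore write $M^T=I-P$ with $P\ge0$.

For each pair $\{i,k\}$ of distinct indices and each $\Gamma\subseteq[m]\setminus\{i,k\}$, consider the subspace

$$
V(i,k,\Gamma)\equiv\{\pi:\ \rho_j=0\text{ for }j\in\Gamma,\ \ \pi_j=0\text{ for }j\notin\Gamma\cup\{i,k\}\}.
$$

Its elements are parametrized by $(\pi_i,\pi_k)$ through

$$
\pi_\Gamma=(I-P_{\Gamma\Gamma})^{-1}(P_{\Gamma i}\pi_i+P_{\Gamma k}\pi_k).
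$$

By (F3), the element with $(\pi_i,\pi_k)=(1,0)$ is nonnegative, so it is not orthogonal to $q$. Hence the vectors of $V(i,k,\Gamma)$ orthogonal to $q$ form a line. Let $\Pi$ contain one nonzero vector from each of these lines.

For such a vector, $(\pi,\rho)$ has at most $m+2$ nonzero components. Each contributes one element to exactly one of the four sets in (b). This proves (b).

To prove (a), let $\alpha$ and $\beta$ be incomparable, and choose $i\in\alpha\setminus\beta$ and $k\in\beta\setminus\alpha$. Define $h:\Re^m\to\Re^m$ by

$$
h_j(t)\equiv\begin{cases}
t_j & j\in\alpha\cap\beta,\\
\max(t_j,0) & j\in\alpha\setminus\beta,\\
\min(t_j,0) & j\in\beta\setminus\alpha,\\
0 & j\notin\alpha\cup\beta .
\end{cases}
$$

For $\theta\in[0,1]$, put $a=(1-\theta)e^i-\theta e^k$ and consider the equation

$$
\pi=a+h(P\pi).\tag{4.1}
$$

We solve it by the contraction argument familiar from stochastic games [21]. The vector $\eta=(I-P)^{-1}\mathbf 1$ is positive and satisfies $P\eta=\eta-\mathbf 1<\eta$. Componentwise,

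$$
|h(P\pi)-h(P\pi')|\le P\,|\pi-\pi'| .
$$

Thus the right side of (4.1) is a contraction in the norm $\max_j|\pi_j|/\eta_j$, with a constant independent of $\theta$. It has a unique fixed point $\pi(\theta)$, which is continuous in $\theta$.

The map $\pi\mapsto h(P\pi)$ preserves both the nonnegative and the nonpositive orthant. Iterating from the origin therefore gives $\pi(0)\ge e^i$ and $\pi(1)\le-e^k$. Since $q>0$, there is a $\theta$ for which $\pi\equiv\pi(\theta)$ satisfies $q^T\pi=0$. This vector is nonzero, because $a\ne0$ and $h(0)=0$.

Let $t=P\pi$, so that $\rho=\pi-t$. Equation (4.1) gives

$$
\begin{array}{lll}
j\in\alpha\cap\beta: & \rho_j=0, &\\
j\in\alpha\setminus\beta: & \pi_j=a_j+\max(t_j,0)\ge0, & \rho_j=a_j+\max(-t_j,0)\ge0,\\
j\in\beta\setminus\alpha: & \pi_j=a_j+\min(t_j,0)\le0, & \rho_j=a_j+\min(-t_j,0)\le0,\\
j\notin\alpha\cup\beta: & \pi_j=0. &
\end{array}
$$

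These relations show that $\alpha\in\mathcal E(\pi)$ and $\beta\in\mathcal E(-\pi)$. They also show that $\pi_j\rho_j=0$ for $j\notin\{i,k\}$, because $a_j=0$ there. Hence $\pi\in V(i,k,\Gamma)$ for $\Gamma=\{j\notin\{i,k\}:\rho_j=0\}$. So $\pi$ is a nonzero multiple of an element of $\Pi$, which proves (a). □

**4.2. Extracting the square root.** We use the following consequence of Lovász's theorem on fractional covers [17] and LP duality. Suppose that a family of subsets covers a finite set $U$. Suppose also that $\mu(U)\le\tau$ for every weighting $\mu:U\to\Re_+$ that gives each member of the family weight at most $1$. Then at most $(1+\ln|U|)\tau$ members suffice to cover $U$.

**Proposition 4.3.** All pieces $\alpha\ne\emptyset$ can be excluded by at most $(1+m\ln2)\,m^{3/2}2^{m/2}$ cuts with empty faces.

*Proof.* Let $U$ be the set of pieces $\alpha\ne\emptyset$. These are exactly the infeasible pieces, so the sets excluded by cuts with empty faces cover $U$ and include all its singletons. Let $\mu\ge0$ give each of these sets weight at most $1$. Then $\mu(\alpha)\le1$ for every $\alpha\in U$. By Proposition 4.1, $\mu(\mathcal E(\pm\pi))\le1$ for every $\pi\in\Pi$.

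Summing over unordered incomparable pairs and applying Proposition 4.2(a), we obtain

$$
\sum_{\{\alpha,\beta\}\text{ incomparable}}\mu(\alpha)\mu(\beta)\ \le\ \sum_{\pi\in\Pi}\mu(\mathcal E(\pi))\,\mu(\mathcal E(-\pi))\ \le\ |\Pi| .
$$

Let $\mu_\ell$ be the total weight of the pieces with $|\alpha|=\ell$. Distinct sets of equal size are incomparable. Therefore

$$
\sum_{\ell=1}^m\mu_\ell^2\ \le\ \sum_{\alpha\in U}\mu(\alpha)^2+2|\Pi|\ \le\ 2^m\Big(1+\frac{m(m-1)}4\Big)\ \le\ m^22^m .
$$

The Cauchy–Schwarz inequality gives $\mu(U)\le m^{3/2}2^{m/2}$, and the covering theorem completes the proof. □

It remains to remove the assumption $q>0$ and to admit side constraints.

**Theorem 4.4.** In (2.1), let $n=0$ and $m\ge2$, let $M$ be a K-matrix, and let $(q,M)$ be nondegenerate. For arbitrary $B$, $f$, and $d$, the following two statements hold.

(a) There is a certificate with at most $2m^{5/2}2^{m/2}$ cuts, consisting of ray cuts and at most one point cut.

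(b) Some valid cut has at most $\lfloor m/2\rfloor+1$ terms.

*Proof.* An empty face stays empty when side constraints are added, so we first disregard them. Let $(y^*,w^*)$ solve the complementarity problem. Put $S=\operatorname{supp}(y^*)$ and $T=[m]\setminus S$. Nondegeneracy gives $w^*_T>0$. By the least-element property in (F3), the cuts $(\emptyset,\{j\})$ with $j\in S$ have empty faces. They exclude every piece that does not contain $S$.

Suppose that $T\ne\emptyset$. Eliminating $y_S$ by the equations $w_S=0$ leaves the system

$$
w_T=q'+M'y_T ,
$$

where $q'=w^*_T>0$ and $M'$ is the Schur complement of $M_{SS}$, a K-matrix. Each real solution of this system extends to a solution of $w=q+My$ with at most $|S|$ additional nonzero components. Hence $(q',M')$ is nondegenerate. If $(\mathcal I,\mathcal J)$ has an empty face in the reduced system, then $(\mathcal I\cup S,\mathcal J)$ has an empty face in the original one. By Proposition 4.3, at most $(1+m\ln2)m^{3/2}2^{m/2}$ such cuts exclude all pieces that properly contain $S$.

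Restore the side constraints, and replace each cut obtained so far by a ray cut, using Proposition 2.1(b). Only the piece $S$ remains. If it is infeasible, a ray cut excludes it. Otherwise it consists of a single point, and an optimal extreme point of its dual gives a point cut that excludes it. For $m\geq2$, the total is at most

$$
m+1+(1+m\ln2)\,m^{3/2}2^{m/2}\ \le\ 2m^{5/2}2^{m/2} .
$$

This proves (a).

If $S\ne\emptyset$, we have already found a valid cut with one term. If $S=\emptyset$, then $q>0$. Applied to the pieces $\{1\}$ and $\{2\}$, Propositions 4.1 and 4.2 give two cuts with empty faces and at most $m+2$ terms in all. The shorter one proves (b). □

## 5. Beyond the Square Root.

Proposition 3.1 shows that Theorem 4.4 needs nondegeneracy. We now show that it also needs the sign pattern of $M$ and the absence of design variables. Each bound below is proved for $\kappa_0$, so by Proposition 2.2 it holds for $\kappa$ on an open set of data. Such a set contains nondegenerate data.

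The first two constructions follow the standard fooling-set pattern: we exhibit many pieces, no two of which are excluded by the same unrefuted cut. Both use repeated folding of a scalar, a device familiar from exponential parametric paths [20] and used in [22].

We also need a scaling remark. For a positive diagonal matrix $D$, the substitution $(y,w)\mapsto(Dy,Dw)$ replaces $M$ by $DMD^{-1}$ and preserves $\kappa_0$. If $M$ is lower triangular with unit diagonal, then $D=\operatorname{diag}(\eta,\eta^2,\dots,\eta^m)$ with a small scalar $\eta>0$ brings it arbitrarily close to $I$.

**5.1. A positive definite matrix.** The following bound exceeds that of Theorem 4.4 by an exponential factor, since $3^{1/3}>\sqrt2$.

**Theorem 5.1.** For every $m$ divisible by $3$, there is a boxed LPCC with $n=0$ and $\kappa_0\ge3^{m/3}$. Its matrix can be taken arbitrarily close to $I$, and hence positive definite.

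*Proof.* Let $m=3R$, and index the complementarities by $k1,k2,k3$ for $k=1,\dots,R$. For $\varepsilon\ge0$, define affine functions of $y$ by

$$
\xi_1=4-\varepsilon\,\mathbf 1^Ty\tag{5.1}
$$

and

$$
\begin{array}{ll}
\xi_{k+1}=6(\xi_k+2-2y_{k1}+2y_{k2}),\quad & w_{k1}=y_{k1}-\xi_k-1,\\[2pt]
w_{k2}=y_{k2}-\xi_k+1, & w_{k3}=y_{k3}+w_{k1}+y_{k2}-\tfrac12 .
\end{array}\tag{5.2}
$$

Minimize $-\mathbf 1^Ty$ subject to $0\le y\perp w\ge0$. At $\varepsilon=0$ the matrix is lower triangular with unit diagonal. Choosing the scaling first and then a small $\varepsilon>0$ makes the scaled matrix as close to $I$ as desired. We work in the unscaled variables. By (F2), $\mathrm{LPCC}_{\min}$ stays bounded as $\varepsilon\to0$.

To each word $a\in\{-1,0,1\}^R$ we attach a solution of (5.2). Set $\xi_{R+1}=0$. For $k=R,\dots,1$, put $\omega=\xi_{k+1}/6$ and use the row of the following table given by $a_k$.

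| $a_k$ | $\xi_k$ | $(y_{k1},y_{k2},y_{k3})$ | $(w_{k1},w_{k2},w_{k3})$ |
|---|---|---|---|
| $-1$ | $-2+\omega$ | $(0,\ 0,\ 0)$ | $(1-\omega,\ 3-\omega,\ \frac12-\omega)$ |
| $0$ | $-\omega$ | $(1-\omega,\ 0,\ \frac12)$ | $(0,\ 1+\omega,\ 0)$ |
| $1$ | $2+\omega$ | $(3+\omega,\ 1+\omega,\ 0)$ | $(0,\ 0,\ \frac12+\omega)$ |

Substitution verifies (5.2). By induction, $|\xi_k|\le5/2$ and $|\omega|\le5/12$. The point is therefore nonnegative and strictly complementary, with $\mathbf 1^Ty\le5R$. The zeros of $w$ define an index set $\alpha(a)$, and these $3^R$ sets are distinct. Equation (5.1) has not yet been imposed.

Suppose that a cut excludes both $\alpha(a)$ and $\alpha(a')$, where $a_k\ne a'_k$. The cut omits every index at which these two sets differ. Starting from the point attached to $a$, make the following change, with $t\ge0$.

- If one of $a_k,a_k'$ is $0$, the cut omits $k3$. Increase $y_{k3}$ and $w_{k3}$ by $t$.
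- Otherwise, the cut omits $k1$ and $k2$, and $w_{k3}$ is already positive. Increase $y_{k1},y_{k2},w_{k1},w_{k2}$ by $t$, and increase $w_{k3}$ by $2t$.

In either case, (5.2) continues to hold with the same values of $\xi$, as do the equations $w_{\mathcal I}=0$ and $y_{\mathcal J}=0$ of the cut. The sum $\mathbf 1^Ty$ grows without bound in $t$.

Let $\varepsilon\le1/(5R)$. Since $4-\xi_1\ge3/2$, we can choose $t$ so that $\varepsilon\,\mathbf 1^Ty=4-\xi_1$, which is (5.1). The resulting point lies in the face of the cut, satisfies $y+w>0$, and has objective value at most $-3/(2\varepsilon)$. For small $\varepsilon$ it is a witness. Thus an unrefuted cut excludes at most one of the pieces $\alpha(a)$. □

**5.2. One design variable.** A single design variable brings the certificate within a factor $O(\sqrt m)$ of complete enumeration. The construction combines folding with Jeroslow's parity example [15].

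**Theorem 5.2.** Let $L\ge3$ be odd and $m=L+2$. There is a boxed LPCC with $n=1$, with $M$ arbitrarily close to $I$, and with

$$
\kappa_0\ \ge\ \binom{L}{(L+1)/2}\ =\ \Omega\big(2^m/\sqrt m\big).
$$

*Proof.* Write $u_j=y_j-w_j$ and $s_j=y_j+w_j$. Minimize $s_{L+1}+s_{L+2}$ subject to $0\le y\perp w\ge0$, $|x|\le2$, and

$$
u_1=x,\qquad u_{j+1}=4L(s_j-1)\quad(1\le j\le L),\qquad u_{L+2}=u_1+\dots+u_L .
$$

Since $s_j=2y_j-u_j$, each $u_j$ is an affine function of $x,y_1,\dots,y_{j-1}$. Hence $w=y-u$ has the form in (2.1), with $M$ lower triangular with unit diagonal. The objective is linear in $(x,y)$ up to a constant. The scaling remark applies.

We first show that $\mathrm{LPCC}_{\min}\ge1/2$. At a feasible point, $s_j=|u_j|$ for all $j$. Suppose that $|u_{L+1}|<1/2$. Backward induction gives $|u_j|\le2$ and $|s_j-1|\le1/(2L)$ for $j\le L$. Then $u_{L+2}$ is within $1/2$ of an odd integer, so $s_{L+2}\ge1/2$.

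Consider the pieces that contain $L+1$, $L+2$, and exactly $(L+1)/2$ elements of $[L]$. Suppose that a cut excludes two of them, $\alpha$ and $\beta$. Choose $j\in\alpha\setminus\beta$, which the cut must omit. For $\zeta\in[-3/4,3/4]$, set $u_{L+1}=s_{L+1}=1/8$ and, for $\ell=L,\dots,1$, define

$$
s_\ell=1+\frac{u_{\ell+1}}{4L},\qquad
u_\ell=\begin{cases}\zeta&\ell=j,\\ s_\ell&\ell\in\alpha\setminus\{j\},\\ -s_\ell&\ell\notin\alpha.\end{cases}
$$

Again $|s_\ell-1|\le1/(2L)$, and in particular $s_j>|\zeta|$. Among the indices in $[L]\setminus\{j\}$, the two signs occur equally often. Hence $u_1+\dots+u_L$ differs from $\zeta$ by less than $1/2$. This sum is continuous in $\zeta$, so it equals $1/8$ for some $\zeta$.

Put $u_{L+2}=s_{L+2}=1/8$ and $x=u_1$, so that $|x|<2$. The point with $y=(s+u)/2$ and $w=(s-u)/2$ lies in the face of the cut and has objective value $1/4$. It is a witness. Thus an unrefuted cut excludes at most one of the chosen pieces. □

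**5.3. K-matrices with design variables.** One additional design variable turns each of the preceding examples into a K-matrix problem.

**Proposition 5.3.** Suppose that a boxed LPCC has $n$ design variables and $m$ complementarities, and that all entries of $M-I$ are smaller than $\varepsilon\equiv1/(4m+4)$ in absolute value. Then there is a boxed LPCC with $n+1$ design variables and $m+1$ complementarities whose $\kappa_0$ is at least as large, and whose matrix is positive definite with negative off-diagonal entries.

*Proof.* Introduce a design variable $x_0$ and a complementary pair $(y_0,w_0)$. With $t\equiv x_0-\varepsilon(y_0+\mathbf 1^Ty)$, define

$$
w_0=y_0+t,\qquad w=q+Nx+My+t\mathbf 1 .
$$

The new matrix is $\operatorname{diag}(1,M)-\varepsilon\mathbf 1\mathbf 1^T$. Its off-diagonal entries lie in $(-2\varepsilon,0)$, and its diagonal entries exceed $1-2\varepsilon$. By (F1), it is positive definite.

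Take the objective $c^Tx+d^Ty+C(y_0+w_0)$. At a feasible point, $y_0+w_0=|t|$, and $y$ solves the old complementarity problem with $q$ replaced by $q+t\mathbf 1$. By the Lipschitz property in (F2), a sufficiently large $C$ makes the new optimal value at least the old one, whatever the bounds on $x_0$.

Choose one old witness for each pattern of zeros that occurs. For small $t>0$, Proposition 2.2 gives a nearby point with the same pattern for the vector $q+t\mathbf 1$. Complete it by $y_0=0$, $w_0=t$, and $x_0=t+\varepsilon\mathbf 1^Ty$. If $t$ is small enough, its new objective value is below the old optimum. Choose the interval for $x_0$ to contain these finitely many values in its interior. The completed points are then witnesses for the new problem.

Finally, take a family of unrefuted cuts that excludes all new pieces. Discard the cuts with $0\in\mathcal I$, and delete $0$ from $\mathcal J$ in the others. The resulting cuts exclude all old pieces. If an old witness refuted one of them, the completed witness with the same pattern would refute the cut from which it came. Hence they are unrefuted. □

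Table 5.1 collects the lower bounds. Each holds on an open set of boxed problems, for infinitely many $m$.

| Matrix | $n=0$ | $n=1$ | $n=2$ |
|---|---|---|---|
| positive definite K-matrix | $2^{\lfloor m/2\rfloor+1}$ (∗) | $3^{(m-1)/3}$ | $\Omega(2^m/\sqrt m)$ (∗) |
| positive definite | $3^{m/3}$ | $\Omega(2^m/\sqrt m)$ (∗) | $\Omega(2^m/\sqrt m)$ (∗) |

**Table 5.1.** Lower bounds on $\kappa$. Entries marked (∗) are optimal up to a polynomial factor among bounds that hold on open sets.

**Concluding remarks.** For nondegenerate K-matrix problems without design variables, the best possible management of satisfiability cuts lowers the worst-case certificate size from $2^m$ to $2^{m/2}$, up to a polynomial factor. Since the lower bounds count cuts, a faster solver for the satisfiability subproblems does not affect them. Any further gain must come from reasoning outside these certificates, such as stronger relaxations or direct use of the uniqueness of the solution.

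Some limitations should be noted. Theorem 4.4 proves that a small certificate exists, but does not give an efficient rule for selecting its cuts. The examples in Section 5 may involve exponentially small numbers, and we have not estimated the sizes of their neighborhoods. The exact exponents for the two unmarked entries of Table 5.1 remain open. So does the exponent for nondegenerate symmetric K-matrices, since the matrix (3.2) is not symmetric in general.
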